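\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\hC}{\hat{\mathbf{C}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hs}{\hat{\mathbf{s}}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
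\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Robust Recovery of Multiple Graphs from Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several related graphs can be estimated from stationary signals by searching for sparse matrices that nearly commute with the sample covariances. The main theorem of Navarro, Wang, Marques, Uhler, and Segarra bounds the error of this estimator with high probability. We give a short, elementary proof of that theorem. In the graph Fourier basis, every nonzero entry of the relevant commutator is a multiple of the inner product of two independent Gaussian vectors, so the probabilistic step needs only the moments of a chi-squared variable. The deterministic step needs only the triangle and Cauchy--Schwarz inequalities. The proof gives a smaller error constant, explicit probabilities, and a sample requirement that is linear, rather than of degree seven, in the number of graphs. It also shows that the bound, although valid, does not by itself imply consistency.
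\end{abstract}

\section{Introduction}\label{S:intro}

In many applications the edges of a network are hidden and must be learned from data measured at its nodes~\cite{mateos}. A widely used model ties the two together through graph stationarity, under which the covariance of the data commutes with a sparse matrix representing the graph~\cite{marques,segarra}. The graph can then be sought among the matrices that nearly commute with the sample covariance.

Navarro, Wang, Marques, Uhler, and Segarra~\cite{navarro} carried out this program for $K$ related graphs on $N$ common nodes, observed through $n$ signals in total. Their main result, \cite[Theorem~2]{navarro}, bounds the $\ell_1$ error of a convex estimator when the tolerance on the commutators is at least of order $N\sqrt{(K\log N)/n}$, up to a variance factor. The bound fails with probability polynomially small in $N$.

The purpose of this paper is to prove that theorem by elementary means. Its real difficulty is to show that the true graphs satisfy the tolerance. This concerns a Frobenius norm, so we may compute in the basis that diagonalizes both the graph and the covariance. There the diagonal of the commutator vanishes, and each remaining entry involves two \emph{independent} Gaussian vectors. The moments of such an entry are known exactly, and Markov's inequality gives the result.

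\medskip\noindent\textbf{Related work.}
Inference of a single graph from spectral information or from commutators was developed in \cite{segarra,decastro}. The closest work to ours is the original proof in \cite{navarro}, which has two parts. The deterministic part, modeled on \cite{zhang}, relaxes a normalization constraint, builds a dual certificate, applies Lagrangian duality, and removes the relaxation by a limit and eigenvalue interlacing. The probabilistic part works entry by entry in the vertex domain. It uses polarization, truncation, an estimate of the truncation bias, a Gaussian approximation for sums of bounded random vectors \cite[Lemma~2]{cai}, and a union bound. None of these steps is needed below.

Among later results, the extension to hidden nodes in \cite[Theorem~2]{hidden} keeps the growth conditions and the form of the constant in \cite{navarro}. Guarantees for other estimators, with a logarithmic barrier or with fairness constraints, appear in \cite{liu,fair}. General concentration theorems for sample covariances in Frobenius norm are also available \cite{bunea,puchkin}, but we use none of them. We are not aware of an earlier simplification of the proof in \cite{navarro}.

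Our tools are classical. That stationary signals have uncorrelated Fourier coefficients is a basic fact of \cite{marques}. Comparing moments term by term with those of Gaussian variables is the textbook proof of Khintchine's inequality, and Achlioptas~\cite{achlioptas} used this idea for sums of squares. In the noiseless case we also use the cone inequality of compressed sensing~\cite{candes}.

\medskip\noindent\textbf{Contributions.}
We offer the following.\\
i) A self-contained proof of \cite[Theorem~2]{navarro}, with a weaker sample condition and a smaller constant (Theorem~\ref{T:robust}).\\
ii) An explicit tail bound for the commutators, valid for all $N$ and $K$ (Claim~\ref{C:tail}).\\
iii) A direct proof of the companion noiseless result \cite[Theorem~1]{navarro} (Theorem~\ref{T:exact}).

\medskip\noindent\textbf{Paper outline.}
Section~\ref{S:problem} fixes the model. Section~\ref{S:exact} treats known covariances, and nothing later depends on it. Section~\ref{S:robust} proves the main theorem from one claim, which is established in the appendix. Section~\ref{S:concl} closes with two open directions.\footnote{\textbf{Notation:} For a matrix $\mathbf{A}$, we write $\mathbf{A}_{\cI}$ for its rows with indices in $\cI$, $\mathbf{A}^\dagger$ for its pseudo-inverse, $\|\mathbf{A}\|_p$ for its operator norm on $\ell_p$, and $\sigma_{\min}(\mathbf{A})$, $\sigma_{\max}(\mathbf{A})$ for its extreme singular values. The operator $\vect$ stacks columns. A sum of $d$ squared independent standard normal variables is denoted by $\chi^2_d$. Results of \cite{navarro} are cited as in its arXiv version.}

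\subsection{Fundamentals of stationary graph signals}

An undirected graph on $N$ nodes is represented by a symmetric matrix $\bS\in\mathbb{R}^{N\times N}$, its graph shift operator (GSO). A zero-mean random signal is stationary on the graph when its covariance $\bC$ is a polynomial in $\bS$. We need only the consequence $\bS\bC=\bC\bS$. Commuting symmetric matrices have a common orthonormal eigenbasis $\bV$, the graph Fourier basis:
\begin{equation}\label{E:basis}
\bS=\bV\diag(\lambda_1,\dots,\lambda_N)\bV^\top,\qquad
\bC=\bV\diag(c_1,\dots,c_N)\bV^\top,\quad c_i\ge 0 .
\end{equation}
Hence a matrix whose columns are independent $\mathcal{N}(\mathbf{0},\bC)$ signals can be realized as
\begin{equation}\label{E:white}
\bX=\bV\diag(\sqrt{c_1},\dots,\sqrt{c_N})\,\bG ,
\end{equation}
where the rows $\bg_1^\top,\dots,\bg_N^\top$ of $\bG$ are independent standard Gaussian vectors. The covariance is allowed to be singular.

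\section{Problem statement}\label{S:problem}

We identify a tuple of $N\times N$ matrices $\{\bS^{(k)}\}_{k=1}^K$ with the vector $\bs\in\mathbb{R}^{KN^2}$ that stacks their vectorizations. The admissible tuples form the set
\[
\cS:=\Big\{\bs:\ \text{each }\bS^{(k)}\text{ is symmetric with zero diagonal, and }\textstyle\sum_{j}S^{(1)}_{j1}=1\Big\}.
\]
The true GSOs $\{\bS^{(k)*}\}_{k=1}^K$ form a vector $\bs^*\in\cS$. For graph $k$ we observe $n_k$ signals of covariance $\bC^{(k)}$, stored as the columns of $\bX^{(k)}$. Put
\[
\hC^{(k)}:=\frac{1}{n_k}\bX^{(k)}(\bX^{(k)})^\top,\qquad n:=\sum_k n_k,\qquad m:=\min_k n_k .
\]

\begin{problem}
Estimate $\bs^*$ from $\{\bX^{(k)}\}_{k=1}^K$, knowing that (A1) $\bS^{(k)*}$ commutes with $\bC^{(k)}$ for every $k$, and (A2) the $n$ signals are independent, zero-mean, and Gaussian.
\end{problem}

This is the model under which \cite[Theorem~2]{navarro} is proved. Independence across graphs is used there implicitly, and we return to it at the end of Section~\ref{S:robust}.

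The estimators of \cite{navarro} favor graphs that are sparse and similar to one another. For weights $\alpha_k>0$ and $\beta_{k,k'}\ge0$, they minimize
\[
\|\bPsi\bs\|_1=\sum_k\alpha_k\|\vect(\bS^{(k)})\|_1+\sum_{k<k'}\beta_{k,k'}\|\vect(\bS^{(k)}-\bS^{(k')})\|_1 ,
\]
where $\bPsi$ is the matrix that maps $\bs$ to the stacked vectors $\alpha_k\vect(\bS^{(k)})$ and $\beta_{k,k'}\vect(\bS^{(k)}-\bS^{(k')})$.

\section{Convex solution and exact recovery}\label{S:exact}

When the covariances are known, the estimator is
\begin{equation}\label{E:exact}
\min_{\bs\in\cS}\ \|\bPsi\bs\|_1\quad\text{s.t.}\quad \bS^{(k)}\bC^{(k)}=\bC^{(k)}\bS^{(k)}\ \text{ for all }k .
\end{equation}
All of its constraints, including $\bs\in\cS$, are linear equations. Write them as $\bPhi\bs=\mathbf{b}$. Any such representation will do, in particular the one chosen in \cite{navarro}. Let $\cJ$ and $\cI$ be the supports of $\bs^*$ and $\bPsi\bs^*$.

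\begin{theorem}[{\cite[Theorem~1]{navarro}}]\label{T:exact}
The vector $\bs^*$ is the unique solution of \eqref{E:exact} provided that:\\
1) the columns of $\bPhi$ indexed by $\cJ$ are linearly independent; and\\
2) for some $\delta>0$, the matrix $\bH:=\delta^{-2}\bPhi^\top\bPhi+\bPsi_{\cI^c}^\top\bPsi_{\cI^c}$ satisfies $\eta:=\|\bPsi_{\cI^c}\bH^{-1}\bPsi_{\cI}^\top\|_\infty<1$.
\end{theorem}

\begin{IEEEproof}
A vector in the kernel of $\bH$ is annihilated by both $\bPsi_{\cI^c}$ and $\bPhi$. The first fact places its support in $\cJ$, and the second then makes it zero by 1). So $\bH$ is invertible.

Let $\bs^*+\bh$ be feasible, with cost at most that of $\bs^*$. Then
\[
\|\bPsi\bs^*\|_1\ge\|\bPsi(\bs^*+\bh)\|_1\ge\|\bPsi\bs^*\|_1-\|\bPsi_{\cI}\bh\|_1+\|\bPsi_{\cI^c}\bh\|_1 .
\]
Since $\bPhi\bh=\mathbf{0}$, we also have $\bh=\bH^{-1}\bPsi_{\cI^c}^\top\bPsi_{\cI^c}\bh$. Transposition exchanges the operator norms on $\ell_1$ and $\ell_\infty$, so
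\[
\|\bPsi_{\cI^c}\bh\|_1\le\|\bPsi_{\cI}\bh\|_1\le\eta\,\|\bPsi_{\cI^c}\bh\|_1 .
\]
As $\eta<1$, this gives $\bPsi_{\cI^c}\bh=\mathbf{0}$, and therefore $\bh=\mathbf{0}$.
\end{IEEEproof}

\section{Robust recovery and sample complexity}\label{S:robust}

When only sample covariances are available, the estimator is
\begin{equation}\label{E:robust}
\min_{\bs\in\cS}\ \|\bPsi\bs\|_1\quad\text{s.t.}\quad
\sum_{k=1}^K\|\bS^{(k)}\hC^{(k)}-\hC^{(k)}\bS^{(k)}\|_{\mathrm F}^2\le\epsilon_n^2 .
\end{equation}
The error bound involves four objects $\bM$, $\bR$, $\cK$, and $\omega$, all taken from \cite{navarro}. A tuple $\bs$ of symmetric matrices with zero diagonal is determined by the subvector $\bs_\cL$ of its strictly lower triangular entries. Let $\bM$ be the matrix that maps $\bs_\cL$ to the stacked vectors $\vect(\hC^{(k)}\bS^{(k)}-\bS^{(k)}\hC^{(k)})$, and let $\bR$ consist of the columns of $\bPsi$ indexed by $\cL$. For every such tuple,
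\begin{equation}\label{E:dictionary}
\|\bs\|_1=2\|\bs_\cL\|_1,\qquad \|\bPsi\bs\|_1=2\|\bR\bs_\cL\|_1 ,
\end{equation}
and the inequality in \eqref{E:robust} reads $\|\bM\bs_\cL\|_2\le\epsilon_n$. Because $\alpha_k>0$, the columns of $\bR$ are independent and $\bR^\dagger\bR=\mathbf{I}$. Finally, let $\cK$ be the support of $\bR\bs^*_\cL$, and let $\omega$ be the largest diagonal entry among the matrices $\bC^{(k)}$ and $\bS^{(k)*}\bC^{(k)}\bS^{(k)*}$, $k=1,\dots,K$.

\begin{theorem}\label{T:robust}
Fix any constant $C>0$, and suppose that:\\
1) $\bM$ has full column rank;\\
2) $K=o(\log N)$;\\
3) $n_1\asymp\dots\asymp n_K$, so that $m\ge\rho n/K$ for a constant $\rho>0$;\\
4) $\log N=o(n/K)$;\\
5) $\epsilon_n\ge CN\omega\sqrt{(K\log N)/n}$.\\
Let $C':=\rho C^2/22$. For all large $N$, with probability at least $1-e^{-C'\log N}$, problem \eqref{E:robust} has a solution and every solution satisfies
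\begin{equation}\label{E:main}
\sum_{k=1}^K\|\vect(\hat{\bS}^{(k)}-\bS^{(k)*})\|_1\le\gamma_0\,\epsilon_n,
\qquad
\gamma_0:=\frac{4\sqrt{|\cK|}\,\sigma_{\max}(\bR)\,\|\bR^\dagger\|_1}{\sigma_{\min}(\bM)} .
\end{equation}
Conditions 2) and 4) and the requirement that $N$ be large may be replaced by
\begin{equation}\label{E:finite}
K\le C'\log N\le m .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Conditions 2)--4) imply \eqref{E:finite} for large $N$, so assume \eqref{E:finite}. The residuals of the true graphs are
\[
Q_k:=\|\bS^{(k)*}\hC^{(k)}-\hC^{(k)}\bS^{(k)*}\|_{\mathrm F}^2,\qquad
Q:=\sum_{k=1}^K Q_k=\|\bM\bs^*_\cL\|_2^2 .
\]
They obey the following bound, which the appendix derives from (A1) and (A2) alone.

\begin{claim}\label{C:tail}
For $0<t\le m$, with probability at least $1-e^{-t}$,
\[
Q\le 11N^2\omega^2\,\frac{K+t}{m} .
\]
\end{claim}

Take $t=C'\log N$, so that $K+t\le2t$. By 3) and 5), with the probability stated in the theorem,
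\[
\|\bM\bs^*_\cL\|_2^2\le 22N^2\omega^2\,\frac{C'K\log N}{\rho n}=C^2N^2\omega^2\,\frac{K\log N}{n}\le\epsilon_n^2 .
\]
On this event $\bs^*$ is feasible. A minimizer $\hs$ exists, because the feasible set is closed and the objective is a norm. Every minimizer has $\|\bR\hs_\cL\|_1\le\|\bR\bs^*_\cL\|_1$ by \eqref{E:dictionary}, so the triangle inequality gives
\begin{equation}\label{E:triangle}
\|\hs-\bs^*\|_1=2\|\bR^\dagger(\bR\hs_\cL-\bR\bs^*_\cL)\|_1\le4\|\bR^\dagger\|_1\,\|\bR\bs^*_\cL\|_1 .
\end{equation}
The vector $\bR\bs^*_\cL$ has $|\cK|$ nonzero entries. Cauchy--Schwarz, condition 1), and $\|\bM\bs^*_\cL\|_2\le\epsilon_n$ therefore yield
\begin{equation}\label{E:cs}
\|\bR\bs^*_\cL\|_1\le\sqrt{|\cK|}\,\sigma_{\max}(\bR)\,\|\bs^*_\cL\|_2
\le\sqrt{|\cK|}\,\sigma_{\max}(\bR)\,\frac{\epsilon_n}{\sigma_{\min}(\bM)} .
\end{equation}
Substituting \eqref{E:cs} into \eqref{E:triangle} proves \eqref{E:main}.
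\end{IEEEproof}

Theorem~\ref{T:robust} contains \cite[Theorem~2]{navarro}. That result has the same conditions 1)--3), asks for 5) with some constant $C$, and in place of 4) requires
\[
\log N=o\big(\min\{n/(K^7(\log n)^2),\ (n/K^7)^{1/3}\}\big).
\]
This implies 4), since $n\ge K$ gives $(n/K^7)^{1/3}\le n/K$. Its conclusion is \eqref{E:main} with the larger constant $\gamma=(2+\sqrt{|\cK|})\,\gamma_0$ and an unspecified $C'>0$. The three comments below concern the interpretation of the theorem and are not part of its proof.

\medskip\noindent\textbf{The size of the bound.}
Whenever $\bs^*$ is feasible, \eqref{E:cs} also gives
\[
\|\bs^*\|_1\le2\|\bR^\dagger\|_1\|\bR\bs^*_\cL\|_1\le\gamma_0\epsilon_n/2 .
\]
Thus both $\gamma_0\epsilon_n$ and $\gamma\epsilon_n$ are at least $2\|\bs^*\|_1$, however large $n$ is. The reason is that $\bs^*_\cL$ is nearly in the kernel of $\bM$, so $\sigma_{\min}(\bM)$ shrinks at least as fast as $\epsilon_n$. The decay of the error as $1/\sqrt n$ that is discussed in \cite{navarro} treats $\sigma_{\min}(\bM)$ as stable in $n$, and it does not follow from either version of the theorem. This is a limitation of the bound. It does not contradict the decay observed in the experiments of \cite{navarro}.

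\medskip\noindent\textbf{The rank condition.}
Condition 1) refers to a random matrix, but assuming it does not change the law of the data. Indeed, $\det(\bM^\top\bM)$ is a polynomial in the standard normal variables of \eqref{E:white}, so it is either identically zero or almost surely nonzero. The second alternative holds if every $\bC^{(k)}$ is invertible and $m\ge N$. In that case some value of the data makes each $\hC^{(k)}$ equal to $\diag(1,\dots,N)$, which commutes only with diagonal matrices.

\medskip\noindent\textbf{Dependence across graphs.}
With the original constant $\gamma$, one needs neither independence between different $\bX^{(k)}$ nor condition 2). Assume 1), 3), 5), and $1\le C'\log N\le m$. Applied to one graph at a time, Claim~\ref{C:tail} gives $\Prob(Q_k>\epsilon_n^2)\le N^{-C'}$. Let graph $\ell$ contain an entry of $\bs^*$ of largest magnitude. With probability at least $1-2N^{-C'}$, both $Q_1$ and $Q_\ell$ are at most $\epsilon_n^2$, and we work on this event.

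Let $\bu^{(k)}$ be $\bs^*_\cL$ with every graph except the $k$-th set to zero, and put $\tau:=\epsilon_n/\sigma_{\min}(\bM)$. Since $\|\bM\bu^{(k)}\|_2^2=Q_k$, the vector $\bu^{(1)}$ is feasible, and $\bu^{(1)}$ and $\bu^{(\ell)}$ have Euclidean norm at most $\tau$. As $\bs^*_\cL$ has at most $|\cK|$ nonzero entries, $\|\bs^*_\cL\|_2\le\sqrt{|\cK|}\,\tau$. The vector $\bR\bu^{(1)}$ also has at most $|\cK|$ nonzero entries: it shares the entries $\alpha_1S^{(1)*}_{ij}$ with $\bR\bs^*_\cL$, and $\beta_{1,k}S^{(1)*}_{ij}\ne0$ forces $\alpha_kS^{(k)*}_{ij}\neq0$ or $\beta_{1,k}(S^{(1)*}_{ij}-S^{(k)*}_{ij})\ne0$. Comparing $\hs_\cL$ with $\bu^{(1)}$ now gives
\[
\|\hs-\bs^*\|_1\le2\|\bR^\dagger\|_1\big(\|\bR\bu^{(1)}\|_1+\|\bR\bs^*_\cL\|_1\big)
\le\tfrac12\big(1+\sqrt{|\cK|}\big)\gamma_0\epsilon_n\le\gamma\epsilon_n .
\]

\section{Conclusions}\label{S:concl}

The robust recovery theorem of \cite{navarro} follows from a moment computation in the graph Fourier basis and two norm inequalities. On the order of $\log N$ signals per graph are enough for the true graphs to be feasible at the stated tolerance.

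Two questions are left open. 1) An error bound that tends to zero must replace $\sigma_{\min}(\bM)$ by a quantity that ignores rescalings of the true graphs, and must control those scales separately. 2) For non-Gaussian signals the Fourier coefficients are uncorrelated but may be dependent, so the moment computation would need a substitute.

\appendices
\section{Proof of Claim~\ref{C:tail}}

For positive integers $d$ and $r$, the formula for chi-squared moments and the arithmetic--geometric mean inequality give
\begin{equation}\label{E:chi}
\E[(\chi^2_d)^r]=d(d+2)\cdots(d+2r-2)\le(d+r-1)^r .
\end{equation}
Let $z_1,\dots,z_K$ be independent standard normal variables, and put $a:=4N^2\omega^2/m$. We may assume $\omega>0$, since otherwise the signals vanish and $Q=0$.

Fix $k$ and apply \eqref{E:basis} and \eqref{E:white} to $\bS=\bS^{(k)*}$, $\bC=\bC^{(k)}$, and $\bX=\bX^{(k)}$. In the basis $\bV$, the commutator $\bS\hC^{(k)}-\hC^{(k)}\bS$ has entries $(\lambda_i-\lambda_j)\sqrt{c_ic_j}\,\bg_i^\top\bg_j/n_k$. The Frobenius norm does not depend on the orthonormal basis, so
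\begin{equation}\label{E:fourier}
Q_k=\frac1{n_k^2}\sum_{i\ne j}w_{ij}\,(\bg_i^\top\bg_j)^2,\qquad w_{ij}:=(\lambda_i-\lambda_j)^2c_ic_j\ge0 .
\end{equation}
Expanding the square in $w_{ij}$ and using the definition of $\omega$,
\begin{equation}\label{E:weights}
\sum_{i,j}w_{ij}=2\tr(\bC)\tr(\bS\bC\bS)-2\big(\tr(\bS\bC)\big)^2\le2N^2\omega^2 .
\end{equation}

For $i\ne j$, the conditional law of $\bg_i^\top\bg_j$ given $\bg_i$ is $\mathcal{N}(0,\|\bg_i\|_2^2)$. Hence, for integers $1\le r\le m$, \eqref{E:chi} gives
\[
\E[(\bg_i^\top\bg_j)^{2r}]=\E[(\chi^2_{n_k})^r]\;\E[z_k^{2r}]\le(2n_k)^r\,\E[z_k^{2r}] .
\]
Apply the triangle inequality in $L^r$ to \eqref{E:fourier}, which requires no independence among the summands. Together with \eqref{E:weights}, it yields
\begin{equation}\label{E:compare}
\E[Q_k^r]\le\Big(\frac{2N^2\omega^2}{n_k^2}\Big)^r(2n_k)^r\,\E[z_k^{2r}]\le\E[(az_k^2)^r],\qquad 1\le r\le m .
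\end{equation}

Now let $p:=\lceil t\rceil\le m$ and expand $Q^p=(Q_1+\dots+Q_K)^p$ into monomials. The $Q_k$ are independent, as are the $z_k$. By \eqref{E:compare}, replacing each $Q_k$ with $az_k^2$ cannot decrease the expectation of any monomial. Using \eqref{E:chi} once more,
\[
\E[Q^p]\le a^p\,\E[(\chi^2_K)^p]\le a^p(K+p-1)^p\le\big(a(K+t)\big)^p .
\]
Markov's inequality gives $\Prob\big(Q>e\,a(K+t)\big)\le e^{-p}\le e^{-t}$. Since $4e<11$, the claim follows. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{mateos}
G.~Mateos, S.~Segarra, A.~G. Marques, and A.~Ribeiro, ``Connecting the dots: Identifying network structure via graph signal processing,'' \emph{IEEE Signal Process. Mag.}, vol.~36, no.~3, pp.~16--43, 2019.

\bibitem{marques}
A.~G. Marques, S.~Segarra, G.~Leus, and A.~Ribeiro, ``Stationary graph processes and spectral estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~22, pp.~5911--5926, 2017.

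\bibitem{segarra}
S.~Segarra, A.~G. Marques, G.~Mateos, and A.~Ribeiro, ``Network topology inference from spectral templates,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~3, no.~3, pp.~467--483, 2017.

\bibitem{navarro}
M.~Navarro, Y.~Wang, A.~G. Marques, C.~Uhler, and S.~Segarra, ``Joint inference of multiple graphs from matrix polynomials,'' \emph{J. Mach. Learn. Res.}, vol.~23, no.~76, pp.~1--35, 2022; arXiv:2010.08120.

\bibitem{decastro}
Y.~De~Castro, T.~Espinasse, and P.~Rochet, ``Reconstructing undirected graphs from eigenspaces,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017; arXiv:1603.08113.

\bibitem{zhang}
H.~Zhang, M.~Yan, and W.~Yin, ``One condition for solution uniqueness and robustness of both $\ell_1$-synthesis and $\ell_1$-analysis minimizations,'' \emph{Adv. Comput. Math.}, vol.~42, no.~6, pp.~1381--1399, 2016.

\bibitem{cai}
T.~T. Cai, H.~Li, W.~Liu, and J.~Xie, ``Joint estimation of multiple high-dimensional precision matrices,'' \emph{Statist. Sinica}, vol.~26, no.~2, pp.~445--464, 2016.

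\bibitem{hidden}
M.~Navarro, S.~Rey, A.~Buciulea, A.~G. Marques, and S.~Segarra, ``Joint network topology inference in the presence of hidden nodes,'' \emph{IEEE Trans. Signal Process.}, 2024; arXiv:2306.17364.

\bibitem{liu}
S.~Liu, L.~Zhu, and A.~M.-C. So, ``LogSpecT: Feasible graph learning model from stationary signals with recovery guarantees,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2023; arXiv:2305.01379.

\bibitem{fair}
M.~Navarro, A.~Buciulea, S.~Rey, A.~G. Marques, and S.~Segarra, ``Estimating fair graphs from graph-stationary data,'' arXiv:2510.07536, 2025.

\bibitem{bunea}
F.~Bunea and L.~Xiao, ``On the sample covariance matrix estimator of reduced effective rank population matrices, with applications to fPCA,'' \emph{Bernoulli}, vol.~21, no.~2, 2015; arXiv:1212.5321.

\bibitem{puchkin}
N.~Puchkin, F.~Noskov, and V.~Spokoiny, ``Sharper dimension-free bounds on the Frobenius distance between sample covariance and its expectation,'' arXiv:2308.14739, 2023.

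\bibitem{achlioptas}
D.~Achlioptas, ``Database-friendly random projections: Johnson--Lindenstrauss with binary coins,'' \emph{J. Comput. Syst. Sci.}, vol.~66, no.~4, pp.~671--687, 2003.

\bibitem{candes}
E.~J. Cand\`es, J.~K. Romberg, and T.~Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~59, no.~8, pp.~1207--1223, 2006.

\end{thebibliography}

\end{document}
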